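\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{DBsample: A Short Proof of the Discrepancy Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient estimators for discrete distributions suffer when a small sample
misrepresents the distribution it was drawn from. The DBsample algorithm of
Mulet Arabi, Flowers, Mauch and Cardinaux counters this by steering each draw
against the error accumulated so far. Their main theorem states that, below a
threshold on the correction factor, its mean squared discrepancy is strictly
smaller than that of i.i.d.\ sampling. They prove it by finding the sign of every
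pairwise covariance through a nested induction. In this note, we prove the full
theorem by expanding one square. Each sample is paired with the average of its
predecessors, which turns every cross term into a negative multiple of a mean
square. No pairwise covariance is examined and no recurrence is solved. The
argument also gives the exact gap, and the same pairing yields a comparison for
all convex losses.
\end{abstract}

\section{Introduction}
Many learning problems with discrete variables require the gradient of an
objective
\begin{equation}
  \mathcal{L}(\theta)=\E_{x\sim p_\theta}[f(x)].
\end{equation}
Reinforce \cite{williams} estimates it from $n$ samples, and for small $n$ the
empirical frequencies can be far from $p_\theta$. Mulet Arabi et al.\
\cite{dbsurf} designed the sampler DBsample to shrink this error and built the
gradient estimator DBsurf on it. Their main theoretical result
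\cite[Prop.~2.1]{dbsurf} says that DBsample beats i.i.d.\ sampling in mean square.

This note offers two things.
\begin{itemize}
  \item We give a short proof of that result for all of its parameters, with
  strict inequality (Prop.~\ref{prop:main}). Sec.~\ref{sec:grouping} explains the
  idea. The complete proof consists of Appendices \ref{app:mean} and
  \ref{app:main}, and it quotes no result from \cite{dbsurf} or elsewhere.
  \item We show that the dependence between the samples never increases the
  expectation of a convex loss, whatever the correction factor
  (Prop.~\ref{prop:convex}). Above the threshold the theorem can still fail,
  because the marginals move (Sec.~\ref{sec:example}). The main proof does not
  use these additions.
\end{itemize}

\section{Method}
\subsection{Background}
Samples are vectors in $\{0,1\}^d$, the norm is Euclidean, and
$\mathrm{Bernoulli}(q)$ has independent coordinates with means $q_1,\dots,q_d$.
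The letters $j,k$ index samples and $r$ indexes coordinates. Both definitions
below come from \cite{dbsurf}.

\begin{definition}[Discrepancy]
For samples $\mathbf{x}=(x_1,\dots,x_n)$ and a target $p\in[0,1]^d$, put
$D_p(\mathbf{x})=\frac1n\sum_{k=1}^n x_k-p$.
\end{definition}

\begin{definition}[DBsample]
Given $p$, $n$ and a correction factor $\alpha\ge0$, draw
$z_1\sim\mathrm{Bernoulli}(p)$. With $\hat p_k=\frac1k(z_1+\dots+z_k)$, continue
for $k=1,\dots,n-1$ by drawing
\begin{equation}\label{eq:sampler}
  z_{k+1}\mid z_1,\dots,z_k\;\sim\;
  \mathrm{Bernoulli}\bigl(\mathrm{clip}(p-\alpha(\hat p_k-p))\bigr),
\end{equation}
where $\mathrm{clip}(t)=\min(1,\max(0,t))$ acts on each coordinate. The output is
$\mathbf{z}=(z_1,\dots,z_n)$.
\end{definition}

The threshold of \cite{dbsurf} is
$\alpha\le\min\bigl(\frac{p_r}{1-p_r},\frac{1-p_r}{p_r}\bigr)$ for every $r$. We
write it as
\begin{equation}\label{eq:threshold}
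  \alpha(1-p_r)\le p_r\quad\text{and}\quad\alpha p_r\le 1-p_r,
  \qquad r=1,\dots,d.
\end{equation}
Its only role is to keep the clipping inactive.

\subsection{The Importance of Grouping}\label{sec:grouping}
Take $d=1$ and suppose that nothing is clipped. For $j\le k$, the sampling rule
gives
\[
  \Cov(z_j,z_{k+1})=-\alpha\Cov(z_j,\hat p_k).
\]
The sign of the right side is not evident, since $\Cov(z_j,\hat p_k)$ sets the
variance of $z_j$ against $k-1$ other covariances. Most of the proof in
\cite{dbsurf} goes into showing that the variance is never outweighed.

However, the discrepancy depends on these covariances only through their sum. If
we average over $j\le k$ before asking for a sign, we get
\[
  \Cov(\hat p_k,z_{k+1})=-\alpha\Var(\hat p_k)\le0,
\]
and there is nothing left to estimate.

\subsection{Guarantees for Discrepancy Based Sampling}
\begin{proposition}\label{prop:main}
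Let $p\in(0,1)^d$ and $n\ge2$, and let $\alpha>0$ satisfy \eqref{eq:threshold}.
If $\mathbf{z}$ is the output of DBsample and $\mathbf{x}$ consists of $n$
i.i.d.\ $\mathrm{Bernoulli}(p)$ samples, then
\begin{equation}\label{eq:gap}
  \E\|D_p(\mathbf{x})\|^2-\E\|D_p(\mathbf{z})\|^2
  =\frac{2\alpha}{n^2}\sum_{k=1}^{n-1}k\,\E\|\hat p_k-p\|^2\;>\;0 .
\end{equation}
\end{proposition}

Positivity of the left side is Proposition 2.1 of \cite{dbsurf}. The condition
$\alpha>0$ appears in the appendix version of that statement, and it is needed
because $\alpha=0$ is i.i.d.\ sampling. The identity says that each draw gains in
proportion to the squared error it responds to.

Grouping takes care of the cross terms. For the diagonal terms we need the
marginals. This is Proposition 2.2 of \cite{dbsurf}, which we also prove.

\begin{proposition}\label{prop:mean}
Let $p\in[0,1]^d$ and let $\alpha\ge0$ satisfy \eqref{eq:threshold}. Then
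$\E[z_k]=p$ for every $k$.
\end{proposition}

The sign of $\Cov(\hat p_k,z_{k+1})$ really comes from the fact that the rule
\eqref{eq:sampler} is non-increasing in $\hat p_k$. Clipping preserves this
property, so the same pairing says something for every $\alpha$.

\begin{proposition}\label{prop:convex}
Let $p\in[0,1]^d$ and $\alpha\ge0$ be arbitrary. Let
$\mathbf{y}=(y_1,\dots,y_n)$ be independent samples with $y_k$ distributed as
$z_k$. For every convex $\varphi:\mathbb{R}^d\to\mathbb{R}$,
\[
  \E\,\varphi(D_p(\mathbf{z}))\le\E\,\varphi(D_p(\mathbf{y})).
\]
\end{proposition}

Under \eqref{eq:threshold} the $y_k$ are i.i.d.\ $\mathrm{Bernoulli}(p)$, so the
expected discrepancy of DBsample is at most that of i.i.d.\ sampling in every
norm. All three propositions are proved in Appendix \ref{app:theory}.

\subsection{Categorical Distributions}
In the categorical sampler of \cite{dbsurf}, $p$ is a probability vector, the
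samples are one-hot, and the clipped vector is renormalized. Under
\eqref{eq:threshold}, the entries of $p-\alpha(\hat p_k-p)$ lie in $[0,1]$ and sum
to one, so clipping and renormalizing change nothing. The proofs of
Props.~\ref{prop:main} and \ref{prop:mean} never use independence between
coordinates. They therefore apply as written, with $\mathbf{x}$ i.i.d.\
$\mathrm{Categorical}(p)$.

\subsection{Related Work}
The only earlier proof we know of the theorem as stated is the one in
\cite[Appendix A]{dbsurf}. After establishing the marginals, it introduces a
two-index array of partial sums of covariances and derives a recurrence for it. It
then bounds the array by an induction on one index inside a strong induction on
the other. This shows that every pair of samples is non-positively correlated,
which is more than the theorem asks. We keep the check on clipping from
\cite{dbsurf} and shorten the induction for the mean. The array, its recurrence
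and the nested induction are replaced by the single expansion \eqref{eq:square}.

The unclipped process also has a history in probability that is not mentioned in
\cite{dbsurf}. Each coordinate follows the rule $(1-\vartheta)p+\vartheta\hat p_k$
of Drezner and Farnum \cite{drezner}, with $\vartheta=-\alpha$. For $p=\frac12$ it
is the elephant random walk of Sch\"utz and Trimper \cite{schutz}. The mean and
variance of these processes are well studied \cite{drezner,heyde,schutz}, and
conditioning on the past to compute a second moment is the standard device there.
In particular, for $d=1$ and $p=\frac12$ the identity in \eqref{eq:gap} is the
summed form of the recurrence \cite[Eq.~(14)]{schutz}. We claim no priority for
the device or for the identity.

For general $p$, the treatments in \cite{gonzalez,kubota} assume $\vartheta\ge0$
and aim at limit theorems. They solve coupled recurrences for the first two
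moments, and they form martingales by normalizing with ratios of Gamma functions.
Our point is that the theorem of \cite{dbsurf} needs none of this. Centering at
$p$ removes the coupling, and once the cross terms are grouped their sign is known
without knowing their values.

The one-at-a-time replacement behind Prop.~\ref{prop:convex} is also borrowed. It
is the method of Shao \cite{shao} for negatively associated variables and of
Denuit, Dhaene and Ribas \cite{denuit} for positively dependent risks.

\section{Toy Example}\label{sec:example}
The step that identifies the marginals cannot be dropped from the proof. Take
$d=1$, $n=2$, $p=0.1$ and $\alpha=1$. This value of $\alpha$ violates
\eqref{eq:threshold}, and it is the one used in the experiments of \cite{dbsurf}.
The second draw has success probability $0$ after $z_1=1$ and $0.2$ after $z_1=0$.
Hence $\hat p_2$ equals $0$ with probability $0.72$ and $\frac12$ otherwise, and
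\[
  \E[D_p(\mathbf{z})^2]=0.72\,(0.1)^2+0.28\,(0.4)^2=0.052
  \;>\;0.045=\E[D_p(\mathbf{x})^2].
\]
The two samples are negatively correlated, but clipping has raised $\E[z_2]$ to
$0.18$. By Prop.~\ref{prop:convex}, such a shift in the marginals is the only way
DBsample can do worse than i.i.d.\ sampling.

\section{Conclusion}
The discrepancy guarantee for DBsample rests on two facts: every sample has mean
$p$, and every sample leans against the average of its predecessors. Both can be
read from the unclipped sampling rule, and one expansion of the square combines
them. Above the threshold the second fact survives while the first may fail, so a
guarantee in that regime must account for the bias caused by clipping.

\appendix
\section{Theory}\label{app:theory}

\subsection{Proposition \ref{prop:mean}: The marginals are preserved}
\label{app:mean}
\begin{proof}
Since $\hat p_k\in[0,1]^d$, coordinate $r$ of $p-\alpha(\hat p_k-p)$ lies between
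$p_r-\alpha(1-p_r)$ and $p_r+\alpha p_r$, hence in $[0,1]$ by
\eqref{eq:threshold}. So nothing is clipped, and
\begin{equation}\label{eq:drift}
  \E[z_{k+1}-p\mid z_1,\dots,z_k]=-\alpha(\hat p_k-p).
\end{equation}
The first sample has mean $p$. If $z_1,\dots,z_k$ have mean $p$, then so does
$\hat p_k$, and by \eqref{eq:drift} so does $z_{k+1}$.
\end{proof}

\subsection{Proposition \ref{prop:main}: The discrepancy is smaller}
\label{app:main}
\begin{proof}
Expand $\|\sum_{k=1}^n(z_k-p)\|^2$, using $\sum_{j\le k}(z_j-p)=k(\hat p_k-p)$:
\begin{equation}\label{eq:square}
  n^2\|D_p(\mathbf{z})\|^2=\sum_{k=1}^n\|z_k-p\|^2
  +2\sum_{k=1}^{n-1}k\,\langle\hat p_k-p,\;z_{k+1}-p\rangle .
\end{equation}
Each $z_k$ lies in $\{0,1\}^d$ and has mean $p$, so
$\E\|z_k-p\|^2=\sigma^2:=\sum_r p_r(1-p_r)$. The first sum thus has expectation
$n\sigma^2$, which equals $n^2\,\E\|D_p(\mathbf{x})\|^2$ because the $x_k$ are
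independent. By \eqref{eq:drift}, the $k$-th inner product has expectation
$-\alpha\,\E\|\hat p_k-p\|^2$. This proves the identity in \eqref{eq:gap}. The sum
there has nonnegative terms, and its first term is $\sigma^2>0$.
\end{proof}

\subsection{Proposition \ref{prop:convex}: Convex losses and arbitrary $\alpha$}
\begin{proof}
Take $\mathbf{y}$ independent of $\mathbf{z}$, and first let $d=1$. Fix
$1\le k<n$ and put $N=z_1+\dots+z_k$. By \eqref{eq:sampler},
$\E[z_{k+1}\mid N]=g(N)$ with $g$ non-increasing. For a convex
$\psi:\mathbb{R}\to\mathbb{R}$, the function $h(t)=\psi(t+1)-\psi(t)$ is
non-decreasing, and $\psi(t+b)=\psi(t)+b\,h(t)$ for $b\in\{0,1\}$. Since
$\E[y_{k+1}]=\E[g(N)]$, we obtain, with $N'$ an independent copy of $N$,
\begin{align*}
  \E\,\psi(N+z_{k+1})-\E\,\psi(N+y_{k+1})
  &=\Cov\bigl(g(N),h(N)\bigr)\\
  &=\tfrac12\,\E\bigl[(g(N)-g(N'))(h(N)-h(N'))\bigr]\le0 .
\end{align*}
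Apply this to the convex function
$\psi(t)=\E\,\varphi\bigl(\frac1n(t+\sum_{j=k+2}^n y_j)-p\bigr)$. It shows that
\[
  a_k=\E\,\varphi\bigl(D_p(z_1,\dots,z_k,y_{k+1},\dots,y_n)\bigr)
\]
satisfies $a_{k+1}\le a_k$. Hence $a_n\le a_1$, which is the claim because $z_1$
and $y_1$ have the same law.

For $d>1$, the $d$ coordinate sequences of $\mathbf{z}$ are independent of one
another, and so are those of $\mathbf{y}$. Replace the coordinates of
$D_p(\mathbf{z})$ by those of $D_p(\mathbf{y})$ one at a time, conditioning on the
others. Since $\varphi$ is convex in each argument, the case $d=1$ shows that no
replacement lowers the expectation.
\end{proof}

\end{document}
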